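# Stride: Value-Guided Tree Search with $\widetilde\Theta(\log^2 D)$ Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-guided search builds a trace by always moving to the child with the largest subtree average. Estimating these averages level by level costs at least $D$ random-path probes on a tree of depth $D$, even when few steps matter. We introduce Stride, a search that passes over most levels without probing them. On every binary tree with rewards in $[0,1]$, with no smoothness assumption, it returns a trace that is greedy up to a total tolerance $\tau$. It succeeds with probability $1-\delta$ and reads $\widetilde O(\log^2 D/(\tau^3\delta))$ approximate subtree averages. We prove a lower bound that matches in all three parameters, even for exact averages. Thus the $\log D$ cost of bisection is unattainable. Checking a given trace is far harder and takes $\Omega(D)$ queries. When greedy descent is optimal and pivotal steps have a small margin $\tau$, best-leaf identification has query complexity $\widetilde\Theta(\log^2D/\tau^3)$.

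## 1 Introduction

Test-time search treats the partial outputs of a language model as the nodes of a tree. Jerge and Jana (2026) model it as a multi-fidelity bandit. The value of a node is the average of the leaves below it, and a probe follows a random path to one of them. Their measurements suggest that little of a trace matters: about 6% of steps are pivotal on MATH, and 10% on SWE-bench.

Their guarantees use a different kind of sparsity. They count the $K$ discontinuities of the whole tree and flag $O(KD)$ cells. A tree can have few pivotal steps on every trace and still have exponentially many in total, because their positions can depend on the prefix. A search that probes every step pays for all $D$ levels. A search that skips steps may pass a pivotal one and never see evidence of it. So how many probes does it take to get every pivotal step right without being told where they are?

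**Contributions.** We make three contributions.

1. We give an algorithm that imitates greedy descent on an arbitrary tree with a budget nearly quadratic in $\log D$ (Theorem 1). To our knowledge, earlier guarantees either probe every level or assume monotone values or an error-locating oracle.
2. We show that its number of value queries is optimal in depth, tolerance and confidence. The depth and tolerance bounds extend to best-leaf identification (Theorem 2).
3. We show that checking a greedy trace takes linearly many queries (Proposition 2).

**Technical overview.** A skipped pivotal step can be invisible on one path, but it is visible on a fixed fraction of the paths through it. Stride therefore tracks the probability of a visible gain and moves only through regions where that probability is small. Locating the end of such a region by ordinary bisection would cost a third factor of $\log D$. We avoid it by making the tests less sensitive as the bisection proceeds, and we charge the added risk to expected progress. The lower bound nests about $\log D/\log\log D$ time scales. At each scale, accepting a risk $\epsilon$ costs order $1/\epsilon$ queries, and the risks add.

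## 2 Background

**Rollouts and greedy descent.** Choosing the child with the best random-rollout value is the classical rollout policy (Tesauro and Galperin, 1996; Bertsekas et al., 1997). Laidlaw et al. (2023) found it optimal in about two thirds of 155 deterministic benchmark environments. Their algorithm, GORP, spends rollouts on every action at every level.

**Bisection along a trace.** OmegaPRM (Luo et al., 2024) and pivotal token search (Abdin et al., 2024) save probes by bisecting a trace. This locates the relevant steps when the value is monotone, or nearly so, along the trace. In general the value is only a martingale. A mistake followed by a recovery leaves both ends of an interval at the same value, and bisection passes over it.

## 3 Theory

We define the model in Section 3.1, give the algorithm in Sections 3.2 and 3.3, and state the guarantees in Section 3.4. Full proofs are in the appendices.

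### 3.1 Notation and Preliminaries

**The structure.** Consider a complete $b$-ary tree of depth $D\ge2$ with leaf means $\mu(x)\in[0,1]$. Write $|v|$ for the level of $v$ and $f(v)$ for the average of its leaves. A *random path* chooses children uniformly, so $f$ is a martingale along it. A *trace* is a root-to-leaf path $x_0,\dots,x_D$.

**Feedback and objectives.** A *probe* of $v$ returns $\mu(L)+\eta$, where $L$ is a uniform leaf under $v$ and $\eta\sim\mathcal N(0,\sigma^2)$. A leaf evaluation counts as a probe of that leaf.

A *value query of accuracy $\gamma$* returns $g(v)$, where $g$ is a fixed $[0,1]$-valued function with $|g-f|\le\gamma$. It is *exact* if $g=f$. Averaging $O((1+\sigma^2)\gamma^{-2}\log(1/\zeta))$ probes and clipping implements a value query with failure probability $\zeta$. Conversely, one exact query at a random leaf simulates a probe. All budgets are worst-case counts.

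**Definition 1.** Let $\bar f_\ell=\max_{j\le\ell}f(x_j)$. A trace is *$\tau$-greedy* if, for every $\ell<D$ and every child $y$ of $x_\ell$,
$$f(y)\le\min\{\bar f_{\ell+1},\,\mu(x_D)\}+\tau. \tag{1}$$

Such a trace never falls more than $\tau$ short of an available record, and it ends within $\tau$ of everything it was offered. The tolerance does not accumulate with depth. A trace is *greedy* if it always takes a best child. By induction on $\ell$, the $0$-greedy traces are exactly the greedy ones.

Throughout, $\tau,\delta\in(0,1/2]$ and $M=b\log_2D/(\tau\delta)$. A tilde hides powers of $\log M$. It hides powers of $\log\log D$ but never of $\log D$.

### 3.2 The Stride Algorithm

Set $\gamma=\tau/7$, $c=\gamma/b$ and $n=\lceil\log_2(D+1)\rceil$. Let $p=c\gamma\delta/(Cn\log^2M)$ for a large absolute constant $C$, so that $32np\le c$.

The search runs in phases, each with a target $a$. A node is *marked* if $g\ge a$. It is *critical* if it has a child with $f\ge a+2\gamma$. For $|v|\le t<D$, let $h_t(v)$ be the probability that a random path from $v$ is marked at level $t+1$. For fixed $t$, this is a martingale along random paths.

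From a node with $f\ge a+2\gamma$, a random path has $f\ge a+\gamma$ at any given later level with probability at least $\gamma$, and it is then marked. Hence $h_t(u)\ge c$ for every critical $u$ and every $t\ge|u|$. Stopping at the first critical node gives
$$\mathbb P(\text{a random path from $v$ meets a critical node by level }t)\le h_t(v)/c. \tag{2}$$

The algorithm uses two primitives.

- $\mathrm{Test}(v,t,\theta)$ queries $\widetilde O(1/\theta)$ random descendants at level $t+1$ and compares the marked fraction with $1.5\theta$. With high probability,
$$\text{a pass implies } h_t(v)>\theta,\qquad\text{a failure implies } h_t(v)<2\theta. \tag{3}$$
- $\mathrm{Witness}(v,t)$ draws random paths from $v$ until one is marked at level $t+1$.

**Algorithm 1 (Stride).** Start with $v$ at the root. While $v$ is not a leaf, run the following phase.

1. Set $a=g(v)+\gamma$.
2. If $\mathrm{Test}(v,D-1,p)$ fails, draw random leaves under $v$ until one has $g\ge g(v)-3\gamma$. Return its trace.
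3. Set $(t,q)=(D-1,p)$. While $v$ has no marked child, update $(v,t,q)$ by Algorithm 2.
4. Move $v$ to its child with the largest $g$.

On reaching a leaf, return its trace.

### 3.3 Certifying a Skipped Segment

A state $(v,t,q)$ is *valid* if $|v|\le t<D$, $q\in\{p,8p,64p,\dots\}$ and $h_t(v)>q$. Its *scale* $\phi$ is the number of binary digits of $t-|v|$, with $\phi=0$ when $t=|v|$. A round tries to lower $\phi$ or raise $q$.

**Algorithm 2 (one round).** Let $s=|v|$ and $\theta_i=8^{i+1}q$.

1. If $q=p$, set $e=t$. Otherwise set $e=\lceil(s+t)/2\rceil$, and return $(v,e-1,p)$ if $\mathrm{Test}(v,e-1,p)$ passes.
2. Draw $X=\mathrm{Witness}(v,t)$. Write $X_j$ for its node at level $j$.
3. If $\mathrm{Test}(X_e,t,\theta_0)$ fails, end the round as follows. Return $(X_e,t,p)$ if $\mathrm{Test}(X_e,t,p)$ passes. Otherwise return $(v,t,q)$ and call the round *idle*.
4. Bisect the bracket $(l,r]=(s,e]$ in stages $i=0,1,\dots$, stopping as soon as $r=l+1$. Stage $i$ has $\theta_i/p$ steps. A step runs $\mathrm{Test}(X_z,t,\theta_i)$ at $z=\lfloor(l+r)/2\rfloor$, then sets $r=z$ on a pass and $l=z$ on a failure. After each completed stage, record $r_i=r$.
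5. Let $w=X_r$. If $\mathrm{Test}(w,r_i,p)$ passes for some recorded $r_i$, return $(w,r_i,p)$ for the largest such $i$. Otherwise return $(w,t,8q)$.

Every stage costs $\widetilde O(1/p)$ queries, and there are $O(\log n)$ stages. The whole bisection therefore costs about as much as one test at threshold $p$.

A round *skips* a critical node $u$ if $u$ lies on the path from $v$ to the returned node and is not its last node. In the next statement, test outcomes form a fixed table satisfying (3), so only the witness is random.

**Proposition 1.** Start a round from a valid state in which $v$ has no marked child, and let $Z$ be the decrease in scale.

(i) The returned state is valid and $Z\ge0$. The round is idle with probability at most $1/4$. Otherwise it either sets $q=p$ with $Z\ge1$, or multiplies $q$ by $8$.

(ii) The probability of skipping a critical node is at most
$$\frac pc\big(32+6\log_8n+32\,\mathbb E Z\big).$$

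*Remark.* A critical node that can slip past an insensitive late test is much more likely to stay visible and pull the bisection toward itself. This either produces a large drop in scale or is paid for by an upcrossing of $h_t$ (Appendix A).

### 3.4 Guarantees

**Theorem 1.** On every tree, Stride returns a $\tau$-greedy trace with probability at least $1-\delta$ using
$$\widetilde O\!\left(\frac{b\log^2D}{\tau^3\delta}\right)$$
value queries of accuracy $\tau/7$. It can be run with $\widetilde O\big((1+\sigma^2)\,b\log^2D/(\tau^5\delta)\big)$ probes.

*Remark.* Almost all of these probes can be cheap internal ones. Run Stride with tolerance $\tau/2$ on the first $D-1$ levels, then choose the last step from estimates of accuracy $\tau/4$. The trace is $\tau$-greedy, and only $b$ leaves are evaluated.

**Best-leaf identification.** Call a tree *greedy-solvable* if every greedy trace ends at a best leaf. This is the one-step solvability condition of Laidlaw et al. (2023).

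**Assumption 1 (margin $\tau$).** Every internal node $v$ is either *flat*, meaning that its children have equal values, or *pivotal*, meaning that its largest child value exceeds $f(v)$ and every smaller child value by more than $\tau$.

The assumption does not limit the number of pivotal nodes or their positions.

**Corollary 1.** Under Assumption 1, Stride returns an exactly greedy trace with probability at least $1-\delta$, within the budget of Theorem 1. On a greedy-solvable tree it therefore identifies a best leaf.

*Remark.* A summable smoothness schedule can replace flatness. Suppose non-pivotal steps at level $\ell$ change $f$ by at most $s_\ell$, with $\sum_\ell s_\ell\le\tau$, and pivotal nodes have margin $2\tau$. Then every $\tau$-greedy trace takes a best child at every pivotal node (Appendix B).

**Theorem 2.** There is $\tau_0>0$ such that the following hold for $b=2$, $\tau\le\tau_0$ and $D\ge M^{20}$, even on trees satisfying Assumption 1.

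(a) Returning a $\tau$-greedy trace with probability $1-\delta$ requires $\widetilde\Omega(\log^2D/(\tau^3\delta))$ exact queries.

(b) Let $\delta=1/2$ and $\tau\le(\log_2\log_2D)^{-2}$. On greedy-solvable trees, returning a leaf within $1/8$ of the best with probability $1/2$ requires $\widetilde\Omega(\log^2D/\tau^3)$ exact queries.

Both bounds also apply to probes.

*Remark.* For fixed $\tau$ and $\delta$, the proof of (a) gives $\Omega((\log D/\log\log D)^2)$. Some restriction on $\tau$ is necessary in (b). A greedy trace has fewer than $1/\tau$ pivotal steps, so a random leaf is optimal with probability at least $2^{-1/\tau}$.

**Proposition 2.** Let $b=2$ and $\tau<1/4$. Deciding with probability $2/3$ whether a given trace is $\tau$-greedy requires $\lfloor D/2\rfloor/3$ exact queries, even under Assumption 1.

This explains the factor $1/\delta$ in Theorem 2(a). The learner cannot afford to check its output, so it cannot amplify its confidence by checking and retrying.

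## 4 Related Work

**Hierarchical bandits.** HOO (Bubeck et al., 2011) assumes a smoothness schedule, and Canopy (Jerge and Jana, 2026) allows $K$ exceptions to it. We take the average-backup tree, the probes and the idea of a margin from the latter, but use none of its theorems. Our benchmark is greedy descent, which is meaningful without smoothness. Under Assumption 1, Corollary 1 reduces the depth dependence of GORP's rollout count from linear to $\log^2D$, up to powers of $\log\log D$. The price is a worse dependence on the margin.

**Error localization.** Ko et al. (2026) find sudden drops in success probability by rolling out from every token. Li et al. (2026) locate $k$ faulty steps with $O(k(1+\log(D/k)))$ calls to an oracle that reports whether an interval contains an error. Wolf et al. (2026) analyze search when reflection finds the earliest error with probability bounded below. Proposition 2 shows that subtree averages cannot cheaply implement an interval oracle, and Theorem 1 shows that search does not need one.

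**Techniques.** The witness law is a Doob $h$-transform. Moving to states from which a rare event is more likely is the principle of splitting (Kahn and Harris, 1951) and of Aldous and Vazirani (1994). Noisy binary search (Karp and Kleinberg, 2007) treats monotone sequences. The potential in our lower bound is modeled on the additive martingale of a branching random walk (Biggins, 1977).

## 5 Discussion

Averaging alone gives enough structure to pass over almost every level of a value-guided search. For value queries on binary trees, the cost is determined up to powers of $\log M$. For noisy probes, the dependence on $D$ and $\delta$ is determined, while the exponent of $1/\tau$ is only shown to lie between 3 and 5. The bounds count probes rather than generated tokens. The constants are not tuned, and we report no experiments.

# Appendix

## A Progress and Risk in One Round

### A.1 Proof of Proposition 1(i)

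Since $h_t(v)>0$ and $v$ has no marked child, $\lambda=t-s\ge1$. Each new state is backed by a passed test, so it is valid by (3). In particular, $w$ passed a test with horizon $t$ and threshold at least $\theta_0=8q$. The horizon never increases and the node never moves up, so $Z\ge0$.

The non-idle returns in lines 1 and 3 leave a distance of at most $\lfloor\lambda/2\rfloor$ to the horizon, so $Z\ge1$.

After $j$ bisection steps, the bracket has length at most $\lceil\lambda/2^j\rceil$. A $j$-th step therefore occurs only if $\lambda>2^{j-1}$, which implies $j\le\phi\le n$. If $r_i$ is recorded after $j$ steps, then $r_i-|w|\le\lfloor\lambda/2^j\rfloor$. Thus
$$\text{returning }(w,r_i,p)\text{ gives }Z\ge\theta_i/p. \tag{4}$$
If stage $i\ge1$ is entered, then $8^i\le\theta_{i-1}/p\le n$. Hence
$$i\le\log_8n,\qquad\theta_i\le8np\le c/4. \tag{5}$$

Write $h=h_t(v)$, and let $P(y)$ be the probability that a random path from $v$ visits $y$. For $|y|\le t$, the witness visits $y$ with probability $P(y)h_t(y)/h$. An idle round needs $h_t(X_e)<2p$. If $q\ge8p$, this has probability at most $2p/h\le1/4$. If $q=p$, it is impossible, because $e=t$ and $h_t(X_t)\ge1/b$. ∎

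### A.2 Proof of Proposition 1(ii)

Assume the round gets past line 1, since otherwise $v$ does not move. The node $v$ is not critical, because it has no marked child. Let $U$ consist of the nodes $u$ with $s<|u|<e$ that are the first critical node on their path from $v$. A path visits at most one member of $U$, and every skip includes a skip of such a member.

By (2), $\sum_UP(u)\le h/c$ if $q=p$. If $q>p$, the failed test in line 1 gives $\sum_UP(u)\le2p/c$. Since $q<h$, in both cases
$$\frac qh\sum_{u\in U}P(u)\le\frac{2p}c. \tag{6}$$
For any $\theta>0$, summing over the first nodes at which $h_t<\theta$ gives
$$\mathbb P\big(X\text{ visits }u,\text{ and }h_t(X_j)<\theta\text{ for some }|u|\le j\le t\big)\le P(u)\,\theta/h. \tag{7}$$

**Step 1: The Reference Run.** For $u\in U$, run lines 3 and 4 along a path through $u$, declaring every test at a level $\ge|u|$ to pass. The other tests concern ancestors of $u$, so this *reference run* depends only on $u$. Let $i(u)$ be the last stage in which it tests a level $\ge|u|$, counting line 3 as part of stage 0. Its left endpoint stays below $|u|$, so its final node $w(u)$ is $u$ or an ancestor of $u$.

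If the actual round skips $u$, a test at some level $\ge|u|$ must fail in line 3 or 4. Up to the first such failure, the round agrees with the reference run. The failing node therefore has $h_t<2\theta_{i(u)}$. By (7),
$$\mathbb P(\text{skip})\le\sum_{u\in U}P(u)\,\frac{2\theta_{i(u)}}h. \tag{8}$$
By (6), the nodes with $i(u)=0$ contribute at most $32p/c$.

Now suppose $i=i(u)\ge1$. Let $J(u)=(l,r]$ be the reference bracket at the end of stage $i-1$. It has three properties.

- We have $l<|w(u)|\le|u|<r$.
- Either $l=s$, or the ancestor of $u$ at level $l$ failed a test and has $h_t<2\theta_{i-1}=\theta_i/4$.
- We have $h_t(w(u))>\theta_i$. Indeed, the right endpoint moves in stage $i$, so $w(u)$ passed in stage $i$ or later. If that pass was only declared, then $w(u)=u$ and $h_t(u)\ge c>\theta_i$.

Call $u$ *productive* if $\mathrm{Test}(w(u),r,p)$ passes, and *unproductive* otherwise.

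**Step 2: Productive Nodes.** The witness visits $u$ with probability at least $P(u)c/h$. By (7), with probability at least $P(u)c/(2h)$ it visits $u$ and keeps $h_t\ge c/2$ from there through level $t$.

On this event, (3) and (5) force every declared pass to be a real pass, so the actual run is the reference run. If $u$ is productive, (4) then gives $Z\ge\theta_{i(u)}/(8p)$. These events are disjoint for different $u$, so
$$\mathbb EZ\ge\sum_{u\text{ productive}}P(u)\,\frac c{2h}\cdot\frac{\theta_{i(u)}}{8p}.$$
The productive nodes therefore contribute at most $32(p/c)\,\mathbb EZ$ to (8).

**Step 3: Unproductive Nodes.** Fix $i\ge1$. The possible brackets at the end of stage $i-1$ form a fixed family of disjoint intervals. Let $Y$ be an unconditioned random path from $v$.

For each such interval $J=(l,r]$, define a stopping time $T_J$. If $l=s$ or $h_t(Y_l)<\theta_i/4$, it is the first $j\in J$ with
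$$h_t(Y_j)>\theta_i\quad\text{and}\quad h_r(Y_j)<2p.$$
If the condition on $l$ fails, or there is no such $j$, set $T_J=\infty$.

If $Y$ visits an unproductive $u$ with $i(u)=i$, the three properties give $T_{J(u)}\le|u|<r$. Applying (2) at $Y_{T_J}$ with horizon $r$ yields
$$\sum_{u\text{ unproductive},\ i(u)=i}P(u)\le\frac{2p}c\sum_J\mathbb P(T_J<\infty).$$

The first finite $T_J$ requires the nonnegative martingale $h_t(Y_j)$ to exceed $\theta_i$. By the maximal inequality, this has probability at most $h/\theta_i$. Each later one requires it to fall below $\theta_i/4$ and exceed $\theta_i$ again, which has conditional probability at most $1/4$. Hence $\sum_J\mathbb P(T_J<\infty)\le4h/(3\theta_i)$.

These nodes contribute at most $16p/(3c)<6p/c$ to (8). By (5), there are at most $\log_8n$ values of $i$. Adding the three contributions proves the bound. ∎

## B Complexity of Greedy Search

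### B.1 Formal Proof of Theorem 1

First take $g$ and the test table to be correct, and the rejection samplers to be exact.

**Step 1: Counting Rounds.** Each completed phase raises $g(v)$ by at least $\gamma$, so there are at most $1+1/\gamma$ phases. Let $\Lambda=\log(1/p)$. By Proposition 1(i), a phase resets $q$ at most $n$ times. Since $q<1$, there are $O(\Lambda)$ multiplications between resets.

Each round is idle with conditional probability at most $1/4$. The total number of rounds is therefore $O(n\Lambda/\gamma)$ in expectation. By a Chernoff bound, it is also $O(n\Lambda/\gamma)$ with probability $1-\delta/4$.

**Step 2: Total Risk.** The drops $Z$ sum to at most $n$ per phase. Summing Proposition 1(ii), some round skips a critical node with probability $O(pn\Lambda^2/(c\gamma))$.

In line 2 of Algorithm 1, a random leaf has $\mu\ge f(v)-\gamma$ with probability at least $\gamma$, and every such leaf is accepted. By (2) and the failed test, the accepted path meets a critical node with probability at most $2p/(c\gamma)$. Since $\Lambda=O(\log M+\log C)$, the two risks total at most $\delta/2$ for large $C$.

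**Step 3: Correctness.** Suppose neither event of Step 2 occurs. Let $v_0$ be the root, and let $v_1,\dots,v_J$ be the nodes chosen in line 4 of Algorithm 1. Their $g$-values increase.

Let $y$ be a child of $x_\ell$. If $x_{\ell+1}=v_j$ for some $j$, then $f(y)\le g(v_j)+\gamma$. Otherwise $x_\ell$ was passed, and was not critical, in a phase started at some $v_j$. Then $f(y)<g(v_j)+3\gamma$.

In both cases $|v_j|\le\ell+1$, so $f(y)\le\bar f_{\ell+1}+4\gamma$. Also $\mu(x_D)\ge g(v_J)-4\gamma$, so $f(y)\le\mu(x_D)+7\gamma$. This is (1).

**Step 4: Implementation and Cost.** Compute each test and each estimate $g(v)$ once and store it. Give each of them error probability $\zeta$. Cap each rejection sampler so that it fails with probability at most $\zeta$. Its acceptance probability is at least $p$, so the cap is $O(p^{-1}\log(1/\zeta))$.

A round then costs $O(p^{-1}\log n\,\log(1/\zeta))$ queries, including the $b$ queries to the children of $v$. Stop the algorithm if it exceeds the round bound of Step 1. For $\zeta=M^{-O(1)}$, the total is $\widetilde O(n/(\gamma p))=\widetilde O(bn^2/(\tau^3\delta))$.

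To justify the idealization, draw all estimates in advance and replace each inaccurate one by $f(v)$. Then draw all test outcomes in advance and flip each one that violates (3). The resulting tables are correct and independent of the witness sampling. The real run agrees with the corrected run until it reads an altered entry or reaches a cap. Each new read or sampler call does so with conditional probability at most $\zeta$. For a large constant $C'$, taking $\zeta=M^{-C'}$ makes the total at most $\delta/4$. The probe bound follows from Section 3.1. ∎

### B.2 Proof of Corollary 1

Suppose a $\tau$-greedy trace first takes a non-best child at $x_\ell$. This node is pivotal, and $\bar f_\ell=f(x_\ell)$. Its best child exceeds both $f(x_\ell)$ and $f(x_{\ell+1})$ by more than $\tau$, which contradicts (1).

For the remark after the corollary, consider the first wrong pivotal step. All earlier decreases came from non-pivotal steps, so $\bar f_\ell\le f(x_\ell)+\tau$. A margin of $2\tau$ gives the same contradiction. ∎

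## C Lower Bounds

### C.1 The Hard Distribution

Set
$$\Delta=2\tau,\quad m=\lceil\log_2(1/\Delta)\rceil,\quad\kappa=17\Delta,\quad k=\Big\lfloor\frac1{4m\Delta}\Big\rfloor,\quad W=\lceil M^6\rceil.$$
Let $H$ be the largest integer with $2mk(W+1)^H<D$. Since $D\ge M^{20}$, we have $H\ge1$ and $H=\Theta(\log D/\log M)$. Take $\tau_0$ small enough that $m\Delta\le1/16$ and $\kappa\le1/4$.

We label the tree from the top so that each label is the average of the two below it. The labels are then the subtree averages. A flat step copies a label to both children.

**Gadgets.** A gadget moves the label by a displacement that starts at $0$. Its *spine* has displacements $0,\Delta,\dots,m\Delta$. For $j<m$, the spine node at $j\Delta$ has as children the next spine node and an off-spine node at $(j-1)\Delta$. An off-spine node at $y$, with $0<|y|<1/16$, has off-spine children at $0$ and $2y$. Each pair of children is ordered uniformly at random.

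There are three outcomes:

- a *win*, at the end of the spine;
- a *return*, at an off-spine node with $y=0$;
- an *escape*, at an off-spine node with $1/16\le|y|<1/8$.

The height is at most $2m$, and returns are padded by flat steps to length exactly $2m$. Every outcome other than a win includes a downward step.

A fixed route leaves the spine for $(j-1)\Delta$ with probability $2^{-j-1}$. From $y$ it escapes with probability at most $16|y|$, because $|y|$ is a martingale off the spine. So it fails to return with probability at most
$$2^{-m}+16\Delta\sum_{j\ge0}2^{-j-1}|j-1|\le\kappa.$$

**Blocks.** A block of rank $0$ is a gadget, which we also call its closing gadget. A block of rank $j\ge1$ consists of $W$ consecutive *slots* followed by a closing gadget. A slot has the length of a block of rank $j-1$. With probability $1/(2W)$ it is *active* and contains such a block. Otherwise it is flat, and every route returns from it.

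Each node at which a path returns from a slot starts its own independent copy of the next slot, or of the closing gadget. A win or an escape ends all enclosing blocks. A block of rank $j$ has length at most $2m(W+1)^j$.

Let $\chi_j$ be the probability that a fixed route fails to return from a block of rank $j$. Then $\chi_0\le\kappa$ and $\chi_j\le\kappa+\chi_{j-1}/2$. Hence $\chi_j\le2\kappa\le1/2$.

**The tree.** The root has label $1/4$ and starts a block of rank $H$. Each win starts a new independent block of rank $H$, called the *successor* of that gadget. The exception is the $k$-th win on a path, whose node is a *goal*. We treat a goal as a successor of rank $H$ with no contents. The tree is flat below escapes, goals, and returns from blocks of rank $H$.

All labels lie in $[1/8,5/8]$, and all goals lie above level $D$. Every non-flat step has size at least $\Delta$, so Assumption 1 holds.

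Call a path *clean* if it has no downward step. By Appendix B.2, the $\tau$-greedy traces are exactly the clean ones. A clean trace wins every gadget it enters, and it cannot leave a block without entering one. It therefore reaches a goal.

### C.2 Few Queries Leave Many Slots Unchecked

**Lemma 1.** Let $\epsilon\ge32\delta$ satisfy $k/(2\epsilon)\ge4\ln(1/\kappa)+11$, and put
$$Q=\Big\lfloor\frac{(Hk)^2}{88\kappa\epsilon}\Big\rfloor.$$
For any algorithm making at most $Q$ exact queries, there is an enlarged transcript and an event $G$ determined by it, with $\mathbb P(G)\ge3/4$, such that the following holds. On $G$, each queried path that reaches a goal is clean with conditional probability at most $\exp(-\epsilon/8)$.

*Proof.* Let $\beta=Hk/(2\epsilon)$. The parameter choices give
$$Q\le M^3,\qquad4Q\le\epsilon W,\qquad11\le\beta\le W,\qquad\exp(H-\beta)\le\kappa/\beta. \tag{9}$$
The last inequality follows from $H\le\beta/4$, $\ln(1/\kappa)\le\beta/4$ and $\ln\beta\le\beta/2$.

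**Step 1: The Enlarged Transcript.** The transcript includes the algorithm's coins and a set of *open* blocks, initially just the root block. Each slot of an open block is *fresh*, *sealed*, *empty* or open. To answer a query at $v$, walk from the root to $v$ under three rules.

1. On reaching the closing gadget of an open block, reveal the whole gadget and open its successor.
2. If the path to $v$ spans all the levels of a fresh slot, reveal whether it returns from the slot. If it does, seal the slot. Otherwise the slot is active, so open its block and continue the walk inside.
3. If $v$ lies strictly within the levels of a fresh or sealed slot that the walk enters, or the walk takes a new route through a sealed slot, *inspect* that slot. If it is active, abort. Otherwise declare it empty.

Unless the process aborts, the revealed information determines $f(v)$.

A non-return announced in rule 2 is implied by what the same walk then reveals inside the block, and no inspection occurs in between. So, between queries and at inspections, the posterior has a product form. The sealed slots are independent, each conditioned only on the return of one route, and all other unrevealed variables have their prior law. Since $\chi_j\le1/2$, Bayes' rule shows that a sealed slot is active with probability between $1/(4W)$ and $1/(2W)$.

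A query causes at most two inspections, one where it leaves the union of the earlier walks and one where it ends. Hence at most $2Q$ slots become empty, and the process aborts with probability at most $Q/W$.

**Step 2: The Potential.** A block $B$ of rank $j$ that is preceded by $i$ wins has *progress* $d(B)=H(i+1)-j$. Its *exposure* $\xi(B)$ is the number of slots from which the path to $B$ has returned, not counting those nested inside another such slot. Define
$$\omega(B)=\exp\big(d(B)-\beta\,\xi(B)/W\big).$$
Let $\Psi$ be the total weight of the open blocks, frozen at an abort. Initially $\Psi=1$.

Relative to $B$, a block in its $i$-th slot has weight $\exp(1-\beta(i-1)/W)$. The successor of its closing gadget has relative weight $1$ if $B$ has rank $0$, and at most $\exp(H-\beta)$ otherwise.

We define two expected relative weights. Each is maximized over ranks, numbers of earlier wins, and fixed routes to a leaf.

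- $A$ is the weight opened by a walk that starts in an open block of positive rank with unrevealed contents, excluding that block.
- $S$ is the weight opened through a fresh slot given that it is active, relative to the block in it and including that block. A returning route contributes zero.

For a block of positive rank, the second quantity is at most $2\kappa+A$. For rank $0$ it is at most $\kappa(2+A)$. So $S\le2\kappa+A$. Summing over the slots and the closing gadget gives $A\le\bar A$, where
$$\bar A=\frac S{2W}\sum_{i=1}^W\exp\!\Big(1-\frac{\beta(i-1)}W\Big)+\exp(H-\beta)(1+A).$$
By (9) and $\sum_{i\ge0}\exp(-\beta i/W)\le2W/\beta$,
$$\bar A\le\frac3\beta(2\kappa+\bar A)+\frac\kappa\beta(1+\bar A),\qquad\text{and so}\qquad\bar A\le\frac{11\kappa}\beta.$$

Every block opened by a query descends from a previously open block $B$ of positive rank, through a fresh slot or an unrevealed closing gadget. The query fixes which $W$ slots and which closing gadget of $B$ it can meet. The same sum therefore bounds the expected new weight from $B$ by $\bar A\,\omega(B)$. Thus
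$$\mathbb E\Psi_Q\le(1+11\kappa/\beta)^Q\le\exp(Hk/4).$$

**Step 3: Synthesis.** A goal has progress $Hk$. If its exposure is below $\epsilon W$, its weight exceeds $\exp(Hk/2)$. Let $G$ be the event that there is no abort and no such goal is open. By Markov's inequality,
$$\mathbb P(G)\ge1-Q/W-\exp(-Hk/4)\ge3/4$$
for small $\tau_0$.

On $G$, a queried path that reaches a goal has returned from at least $\epsilon W$ slots of open blocks. If any of these is active, the path has returned from a gadget and is not clean. So we may assume that none is open. At most $2Q$ are empty, which leaves at least $\epsilon W/2$ sealed. They are all inactive with conditional probability at most $(1-1/(4W))^{\epsilon W/2}\le\exp(-\epsilon/8)$. ∎

### C.3 Formal Proof of Theorem 2

Consider an algorithm with at most $Q-1$ queries, and append a query to its output leaf. Since $k=\Theta(1/(\tau\log(1/\tau)))$, we have $Q=\widetilde\Omega(\log^2D/(\tau^3\epsilon))$.

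**Part (a).** Take $\epsilon=32\delta$, which satisfies the hypothesis of Lemma 1 for small $\tau_0$. The output fails to be clean with probability at least $\frac34(1-\exp(-4\delta))$. This exceeds $\delta$ at $\delta=1/2$, and hence on all of $(0,1/2]$ by concavity. Some tree in the support therefore has failure probability above $\delta$.

**Part (b).** Modify the tree by giving each goal whose path is clean two children at displacements $\pm1/4$, followed by flat steps. Assumption 1 still holds. Every greedy trace now ends at $\mu^\star=1/2+km\Delta$. Every leaf that is not below a clean goal has mean less than $\mu^\star-1/8$. So the tree is greedy-solvable, and success requires a leaf below a clean goal.

The runs on the original and modified trees agree until a node below a clean goal is queried. It is enough to bound the probability of such a query on the original tree.

Take $\epsilon=32\ln M$. The restriction on $\tau$ gives $\epsilon=O(\tau^{-1/2})$, so Lemma 1 applies for small $\tau_0$. A union bound over the queried paths bounds the success probability by
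$$\tfrac14+Q\exp(-\epsilon/8)\le\tfrac14+M^{-1}<\tfrac12.$$
Both bounds extend to probes by the simulation in Section 3.1. ∎

### C.4 Proof of Proposition 2

If $f\equiv1/2$, the given trace is greedy. For each $0\le i<\lfloor D/2\rfloor$, form an alternative tree. Set $f(x_{2i+1})=1/4$, give the subtree of its sibling the constant value $3/4$, and give the subtree of the sibling of $x_{2i+2}$ the constant value $0$.

These labels are valid subtree averages and satisfy Assumption 1, and the trace violates (1) at $x_{2i}$. The alternatives change disjoint sets of nodes. An algorithm making $Q$ queries on the constant tree therefore touches one of these sets with probability at most $Q/\lfloor D/2\rfloor$. Distinguishing that alternative with probability $2/3$ requires this probability to be at least $1/3$. ∎
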